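# A Short Proof That Supermatrix Rooted Triples Consistently Estimate Clocklike Species Trees under the Two-State Symmetric Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The method SMRT-ML of DeGiorgio and Degnan (2010) fits a maximum likelihood (ML) tree to each set of three taxa in a concatenated alignment and joins the results into a supertree. They proved that it consistently estimates a binary clocklike species tree under the multispecies coalescent and the Cavender–Farris–Neyman (CFN) substitution model. The theorem requires that loci are independent, that no locus retains a positive share of the sites, and that the supertree displays compatible input. We give a short, self-contained proof under the same assumptions. The proof rests on one observation: for three taxa, a site of the concatenated alignment has exactly the distribution of a site evolving on a single tree, namely the species tree with its pendant branches lengthened. ML therefore fits the correct site distribution, and one inequality shows that it recovers this tree. We do not need to integrate over gene tree densities, locate the maximum of the likelihood, or compare competing topologies.

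**Key words:** species tree, concatenation, multispecies coalescent, maximum likelihood, statistical consistency.

## Introduction

Incomplete lineage sorting causes different loci to have different genealogies. A concatenated alignment is then a sample from a mixture of trees, and fitting one tree to it by ML can give the wrong species tree even with unlimited data. Kubatko and Degnan (2007) observed this in simulations, and Roch and Steel (2015) proved it for six taxa.

DeGiorgio and Degnan (2010) proposed analyzing the concatenated alignment three taxa at a time, an approach they called SuperMatrix Rooted Triple (SMRT). Their Theorem 3 states that the ML version is statistically consistent under a molecular clock and the CFN model. To prove it, they integrate site pattern probabilities against the joint density of the coalescent times, treating the coalescent histories separately, and find that the most probable segregating pattern supports the species tree. They transfer this ranking to the observed counts with a law of large numbers for nonidentical summands. Finally, they cite a theorem of Chor et al. (2007) that converts the ranking of counts into a ranking of maximized likelihoods.

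Results of this last kind go back to Yang (1994, 2000), and rankings of pattern counts also underlie the study of three species under the Jukes–Cantor model by Zhu and Yang (2021). The coalescent part of the argument can be shortened with later work on distance methods. Dasarathy et al. (2015) computed expected distances between concatenated sequences by following only two lineages. As Allman et al. (2019) point out, that calculation shows that, with a clock and a constant population size, the coalescent adds the same constant to all suitably corrected distances. It concerns distances, however, and leaves the likelihood step to be proved.

Here, we remove the need for the ranking theorem. For three taxa under the CFN model, the site pattern distribution is an affine function of the three pairwise correlations. The two-lineage calculation therefore identifies the whole mixture as the distribution of one clocklike tree (Lemma 1). The classical argument for the consistency of ML (Wald 1949), which takes a few lines in this setting, then recovers each triple (Lemma 2) and hence the species tree (Theorem 3). All three results use the assumptions of DeGiorgio and Degnan (2010), which are listed below.

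## Methods

### Clocklike Trees and the CFN Model

Time is measured backward from the present in expected substitutions per site. For a clocklike tree $G$, let $T_{ab}$ be the age of the most recent common ancestor of taxa $a$ and $b$. On three taxa A, B, and C, two of these ages equal the root age $t$, and the third is some $u\le t$. The tree is resolved as ((AB)C) if and only if $T_{AB}<T_{AC}$.

We code the two CFN states as $\pm1$. The root state is uniform, and the sign flips at rate 1 along each branch, independently on different branches. Let $p_G(\mathbf x)$ be the probability that the three leaves show the pattern $\mathbf x=(x_A,x_B,x_C)\in\{\pm1\}^3$.

### SuperMatrix Rooted Triple

For a set of three taxa, let $f(\mathbf x)$ be the proportion of sites in the concatenated alignment with pattern $\mathbf x$. An ML tree $\hat G$ is any three-taxon clocklike tree that maximizes

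$$\sum_{\mathbf x} f(\mathbf x)\log p_G(\mathbf x).$$

We allow $0\le u\le t\le\infty$, so that the maximum is attained. Ties may be broken in any way. SMRT-ML passes the topologies of the ML trees for all sets of three taxa to a supertree algorithm. It is *statistically consistent* if the probability that it returns the rooted topology of the species tree tends to 1 as the number of loci grows.

## Theory

We first express $p_G$ through pairwise correlations. This is the three-taxon case of the standard Hadamard representation (Hendy and Penny 1989), and we derive it for completeness.

Let $X_a$ be the state at leaf $a$. The number of flips on the path from $a$ to $b$ is Poisson with mean $2T_{ab}$, so

$$E[X_aX_b]=\sum_{\mathbf x}x_ax_b\,p_G(\mathbf x)=e^{-4T_{ab}}. \tag{1}$$

The indicator of the pattern $\mathbf x$ is $\prod_a(1+x_aX_a)/2$. Expand this product and take expectations. The terms of odd degree vanish, because reversing all signs preserves the distribution. What remains is

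$$p_G(\mathbf x)=\tfrac18\left(1+x_Ax_B\,e^{-4T_{AB}}+x_Ax_C\,e^{-4T_{AC}}+x_Bx_C\,e^{-4T_{BC}}\right). \tag{2}$$

The assumptions of DeGiorgio and Degnan (2010) are as follows.

1. The species tree $\sigma$ is rooted, binary, and clocklike, with $n\ge3$ taxa and positive internal branch lengths. Species $a$ and $b$ diverge at time $\rho_{ab}$. At each locus, one lineage is sampled per species, and the gene tree follows the multispecies coalescent: each pair of lineages in the same population merges at rate $2/\theta$, where $\theta>0$. Given the gene tree, the sites of the locus evolve independently under the CFN model.
2. The alignment consists of $m$ independent, nonrecombining loci of finite lengths $L_i\ge1$, and
$$q_m=\frac{\sum_{i=1}^m L_i^2}{\left(\sum_{i=1}^m L_i\right)^2}\longrightarrow0\quad\text{as } m\to\infty.$$
3. Whenever its input trees are compatible, the supertree algorithm returns a rooted phylogenetic tree on their taxa that displays all of them.

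Fix any three taxa. Let $P(\mathbf x)=E[p_G(\mathbf x)]$, where the expectation is over the gene tree $G$ on these taxa. This is the pattern distribution of each site in the concatenated alignment. Put

$$\delta=\tfrac14\log(1+2\theta),$$

and let $\sigma^*$ be the clocklike tree on the three taxa with node ages $\rho_{ab}+\delta$. In other words, $\sigma^*$ is the restriction of $\sigma$ to these taxa, with $\delta$ added to each pendant branch. The following results are proved in the Appendix.

**Lemma 1.** *Under Assumption 1, $P=p_{\sigma^*}$.*

**Lemma 2.** *Under Assumptions 1 and 2, the node ages $\hat T_{ab}$ of the ML tree for any three taxa converge in probability to $\rho_{ab}+\delta$. In particular, with probability tending to 1, the ML tree is resolved and has the topology that $\sigma$ induces on these taxa.*

**Theorem 3 (DeGiorgio and Degnan 2010).** *Under Assumptions 1–3, the probability that SMRT-ML returns the rooted topology of $\sigma$ tends to 1 as $m\to\infty$.*

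## Discussion

### Overview of Results and Implications

Lemma 1 explains why concatenation works for three clocklike taxa under the CFN model: the distribution of a single site is one that a single tree could have produced. Lemma 2 also identifies the error that concatenation does make. In the limit, both node ages of each triple are too large by $\delta$, whereas its internal branch length is correct.

### Relation to Earlier Arguments

Lemma 1 is implicit in the formulas of DeGiorgio and Degnan (2010). Their equations (6)–(8) are their single-tree equation (4) evaluated at the node ages of $\sigma^*$. Their proof uses only the ordering of these probabilities, and so it needs a separate theorem about the ML tree for given pattern counts.

That theorem can be obtained by solving the constrained likelihood problem, including its boundary cases (Yang 2000; Chor et al. 2007). Alternatively, one can compare two topologies by exchanging taxon labels (cf. Zhu and Yang 2021). The exchange leaves the likelihood of a star tree unchanged, so a further argument must then exclude ties. In our proof, the ML tree is compared only with $\sigma^*$. Wrong topologies, star trees, and ties are all handled by inequality (4) below.

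The individual tools are not new. The expectation in the proof of Lemma 1 is the two-state version of the calculation of Dasarathy et al. (2015). Roch and Steel (2015) also control pattern frequencies by treating each locus as one bounded random variable. That a mixture of trees can exactly imitate a single tree is known in other settings, where the imitated topology may be wrong (Matsen and Steel 2007). The simplification here comes from using such an imitation to prove consistency.

### Other Models

The common value of $\theta$ is needed only for the explicit shift $\delta$. Suppose that each population has its own finite, positive value, and that $\sigma$ induces ((AB)C). Then $T_{AC}$ and $T_{BC}$ have a common distribution, concentrated on $(\rho_{AC},\infty)$. The time $T_{AB}$ is less than $\rho_{AC}$ with positive probability, and otherwise has that same distribution. Hence

$$1>E[e^{-4T_{AB}}]>E[e^{-4T_{AC}}]=E[e^{-4T_{BC}}]>0.$$

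By equation (2), $P$ is again the distribution of a clocklike tree with topology ((AB)C) and positive, finite branch lengths. With this tree in place of $\sigma^*$, the proof of Theorem 3 goes through.

The two-state model is essential to our argument. Under the Jukes–Cantor model, the analogue of equation (2) contains a term involving all three taxa (Chor et al. 2006; Alonso and Álvarez 2026), and we make no claim for that model.

## Appendix

**Proof of Lemma 1.** The lineages of $a$ and $b$ first share a population at time $\rho_{ab}$, and from then on they merge at rate $2/\theta$. Thus $T_{ab}-\rho_{ab}$ is exponential with rate $2/\theta$, and

$$E[e^{-4T_{ab}}]=\frac{e^{-4\rho_{ab}}}{1+2\theta}=e^{-4(\rho_{ab}+\delta)}.$$

Taking expectations in equation (2) gives $P=p_{\sigma^*}$. ∎

**Proof of Lemma 2.** The proportion $f(\mathbf x)$ is an average of the proportions at the individual loci, with weights $L_i/\sum_jL_j$. These proportions are independent, lie in $[0,1]$, and have mean $P(\mathbf x)$. Hence $f(\mathbf x)$ has mean $P(\mathbf x)$ and variance at most $q_m$. By Chebyshev's inequality, $f\to P$ in probability.

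Maximizing the likelihood is the same as minimizing $D(f\,\|\,p_G)$, where $D(f\,\|\,p)=\sum f\log(f/p)$ and terms with $f(\mathbf x)=0$ are zero. Applying $-\log z\ge1-z$ with $z=\sqrt{p/f}$ gives the standard bound

$$D(f\,\|\,p)\ \ge\ 2-2\sum\sqrt{fp}\ =\ \sum\left(\sqrt f-\sqrt p\right)^2. \tag{3}$$

By Lemma 1, $P$ is one of the distributions over which ML minimizes. Therefore

$$\sum\left(\sqrt f-\sqrt{p_{\hat G}}\right)^2\ \le\ D(f\,\|\,p_{\hat G})\ \le\ D(f\,\|\,P). \tag{4}$$

Every pattern has positive probability under $P$, because the pendant branches of $\sigma^*$ have positive length. The right side of (4) is thus continuous in $f$, and it tends in probability to $D(P\,\|\,P)=0$. Together with $f\to P$, this gives $p_{\hat G}\to P=p_{\sigma^*}$ in probability. By equation (1), $\hat T_{ab}\to\rho_{ab}+\delta$ in probability for each pair.

If $\sigma$ induces ((AB)C), then $\rho_{AB}<\rho_{AC}$. With probability tending to 1, we therefore have $\hat T_{AB}<\hat T_{AC}$, which means that $\hat G$ is resolved as ((AB)C). ∎

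**Proof of Theorem 3.** By Lemma 2 and a union bound, all $\binom n3$ triples are inferred correctly with probability tending to 1. In that event they are compatible, so by Assumption 3 the output tree $S$ displays every rooted triple of $\sigma$.

It remains to recall why these triples determine the tree (Steel 1992). Let $K$ be a clade of $\sigma$ with at least two taxa, and let $v$ be the most recent common ancestor of $K$ in $S$. Choose $a,b\in K$ below different children of $v$. For each $c\notin K$, the tree $S$ displays $((ab)c)$, so $c$ is not below $v$. Hence $K$ is a clade of $S$. Since $\sigma$ is binary, it has $n-1$ such clades, the most that a rooted tree on $n$ taxa can have. Thus $S$ and $\sigma$ have the same clades and the same rooted topology. ∎
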